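# Persistence-Based Clustering by Counting Components

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Chazal, Guibas, Oudot and Skraba on the clustering algorithm ToMATo. The theorem says that the persistence diagram of a Lipschitz function is approximated, above any well-sampled level, by the diagram of a neighborhood graph. We write the matching down in two moves. The first changes only birth times, and pairs the points of each horizontal line in sorted order. The second changes only death times, and is the identity on the sample. The proof uses no stability theorem, interleaving, interval decomposition or nerve lemma.

The argument halves the original error bound, tolerates twice the sampling radius, and holds in every length space. We also derive the two clustering guarantees, on the number of clusters and on their location, with the original probability bound and for wider ranges of parameters.

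Additional Key Words and Phrases: Clustering, Persistence Diagram, Elder Rule, Merge Height, Rips Graph

## 1. INTRODUCTION

ToMATo [Chazal et al. 2013] clusters a sample $P$ of a density $f$ by climbing to the peaks of $f$ in a neighborhood graph and merging the peaks of low prominence. The main result of that paper, its Theorem 8.2, compares the persistence diagram of the graph with that of $f$ when $P$ is dense only in one superlevel-set of $f$. Its Theorems 9.2 and 10.1 turn this comparison into guarantees on the clusters.

The original proof has three layers. A geometric argument interleaves two persistence modules above a level. An algebraic argument truncates the modules and tracks the effect on their diagrams. The algebraic stability theorem then supplies a matching. We first recall the methods available for these tasks.

*Nerve arguments* give the interleaving in all homological degrees [Chazal et al. 2011], and also for vector-valued functions [André et al. 2024]. They need small balls to be convex. The approach of [Oudot and Waas 2026] uses a curvature bound instead.

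*Interpolation* is the classical route to stability [Cohen-Steiner et al. 2007; Chazal et al. 2009; Chazal et al. 2012]; see also [d'Amico et al. 2010] for degree zero. It has an elementary form for two functions on one finite complex [Skraba and Turner 2021]. Here, however, the two domains differ, and one diagram may be infinite.

*Algebraic matchings* avoid interpolation. Bauer and Lesnick [2015] factor a morphism through its image, Bjerkevik [2021] uses Hall's theorem, and Moy [2026] reads the matching off the pivots of a matrix. These proofs start from interval decompositions and need a further step to reach general tame modules. Each replaces the third layer only.

*Cluster trees* can be compared through the levels at which pairs of points become connected [Chaudhuri and Dasgupta 2010; Eldridge et al. 2015]. Rolle and Scoccola [2020] prove stability for a ToMATo-like flattening of such trees. A comparison of trees does not by itself exhibit a matching of diagrams.

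**Our method.** We place a third diagram $E$ between the two given ones. It is obtained by applying the elder rule to the sample points, with connectivity measured in the underlying space instead of the graph. The diagram of $f$ differs from $E$ only in birth times, and a count of components controls the difference. The diagram of the graph differs from $E$ only in death times, which are compared one sample point at a time.

The idea of passing through an intermediate diagram, and that of matching in sorted order along a line, are due to Bauer and Lesnick [2015], whose work is the closest to ours. The elder rule is classical [Edelsbrunner and Harer 2010]. Merge heights come from [Eldridge et al. 2015], and following a path by nearby samples is a standard device, used for instance in [Chaudhuri and Dasgupta 2010]. Our contribution is to observe that, for this choice of $E$, both halves of the matching can be verified by hand. The verification applies directly to infinite diagrams and to partial samples, so it replaces all three layers.

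**Paper layout.** Sections 2 and 3 describe the algorithm and the guarantees. The complete proof of the main theorem consists of Sections 4 and 6. Sections 5, 7 and 8 serve only for its consequences on clustering.

# PART I: *ALGORITHM AND GUARANTEES*

## 2. THE ALGORITHM

**The continuous setting.** Let $\mathbb X$ be a length space: the distance $\mathrm d_{\mathbb X}$ between two points, possibly infinite, is the infimum of the lengths of the paths joining them. Every Riemannian manifold is a length space, whether or not it is compact or has a boundary. Let $f:\mathbb X\to\mathbb R$ be $c$-Lipschitz, and put $F^t=\{f\ge t\}$. *Component* always means path-connected component.

As $t$ decreases, components of $F^t$ appear and merge. The persistence diagram $\mathrm D_0f$, defined in Section 4, records each of them as a point $p=(p_x,p_y)$ with birth time $p_x$ and death time $p_y$. Its *prominence* is $p_x-p_y$.

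**The discrete setting.** Let $P\subseteq\mathbb X$ be finite and let $\delta>0$. The Rips graph $G$ joins two points of $P$ when their distance is at most $\delta$. Write $G^t$ for its subgraph induced on $P\cap F^t$, and $\mathrm D_0\mathcal R^f_\delta(P)$ for the diagram of this family of graphs. Order $P$ by decreasing values of $f$, breaking ties once and for all. Points that come earlier are called *older*.

Given $\tau>0$, ToMATo processes the vertices in this order. It maintains a partition of the processed vertices into *entries*, and the *root* of an entry is its oldest vertex. A vertex $v$ is processed as follows.

1. Create the entry $\{v\}$.
2. Examine the edges from $v$ to its older neighbors, beginning with a highest neighbor. We say that these edges are examined *at level* $f(v)$. When an edge joins two entries, merge them if at least one of the two roots has value less than $f(v)+\tau$.

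The first edge examined always causes a merge, which is the hill-climbing step of [Chazal et al. 2013, Algorithm 1]. The output clusters are the final entries whose roots have value at least $\tau$.

## 3. OVERVIEW OF THE GUARANTEES

Call $P$ an *$\varepsilon$-sample* of a set $A$ if each point of $A$ is at distance at most $\varepsilon$ from a point of $P$.

**RESULT 1 (THEOREM 6.1).** *If $P$ is a $\delta/2$-sample of $F^\alpha$, then the two diagrams can be matched so that births and deaths above $\alpha$ move by at most $c\delta/2$.*

Theorem 8.2 of [Chazal et al. 2013] gives the bound $c\delta$, for a $\delta/4$-sample in a Riemannian manifold whose convexity radius exceeds $\delta$.

Sending each peak to a nearby sample point does not give such a matching. Take peaks of heights $10$ and $9.9$, separated by a saddle of height $5$, and suppose that their best samples have heights $9.8$ and $9.85$ respectively. The peak that survives for $f$ is then the one that dies in the sample. Sorting along horizontal lines takes care of such exchanges.

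**RESULT 2 (THEOREMS 7.2 AND 8.1).** *Suppose that $f$ is a density whose diagram has a prominence gap $(d_1,d_2)$, and that $d_1+c\delta<\tau<d_2-c\delta$. With high probability, ToMATo outputs one cluster for each prominent peak. This cluster agrees with the basin of the peak down to a margin $d_1+c\delta$ above the level where the peak meets another prominent one.*

The original statements require $d_1+2c\delta<\tau<d_2-3c\delta$, and their margin is $d_1+\frac52c\delta$.

# PART II: *PROOFS*

## 4. BACKGROUND ON DIAGRAMS AND THE ELDER RULE

For $A\subseteq F^t$, let $\kappa_t(A)$ be the number of components of $F^t$ that meet $A$. Thus $\kappa_t(F^s)$ is the rank of $H_0(F^s)\to H_0(F^t)$. As in [Chazal et al. 2013, §6], speaking of $\mathrm D_0f$ presupposes *tameness*, meaning that these ranks are finite for $s>t$.

The diagram $\mathrm D_0f$ consists of the diagonal $\Delta$ of $[-\infty,+\infty]^2$, with countably infinite multiplicity, and of a countable multiset of points below $\Delta$. Its defining property [Chazal et al. 2009; Chazal et al. 2012] is that

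$$\#\{p\in \mathrm D_0f:\ p_x>s,\ p_y<t\}=\kappa_t(F^s)\tag{1}$$

for all reals $s>t$ that are not coordinates of off-diagonal points. By inclusion-exclusion, these counts determine the multiset, even if countably many further values of $s$ and $t$ are left out. The diagram $\mathrm D_0\mathcal R^f_\delta(P)$ is defined in the same way from the graphs $G^t$. A *multi-bijection* is a bijection between multisets, with the copies of a point treated as distinct.

The *merge height* of $x,x'\in\mathbb X$ is

$$h(x,x')=\sup\{t:\ x\text{ and }x'\text{ lie in one component of }F^t\},$$

where $\sup\emptyset=-\infty$. Clearly $h(x,x')\le\min\{f(x),f(x')\}$, and concatenating paths gives

$$h(x,x'')\ge\min\{h(x,x'),\,h(x',x'')\}.\tag{2}$$

Define $h_G$ on $P\times P$ likewise, using $G^t$. For $v\in P$, put

$$\lambda(v)=\sup_{u\in P\text{ older than }v}h(u,v),\qquad \lambda_G(v)=\sup_{u\in P\text{ older than }v}h_G(u,v).$$

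Our intermediate diagram is the multiset

$$E=\{(f(v),\lambda(v)):v\in P\}\cup\Delta .$$

Call a real number *regular* if it is neither a coordinate of an off-diagonal point of $\mathrm D_0f$ nor one of the numbers $f(v),\lambda(v),\lambda_G(v)$. All but countably many reals are regular.

**LEMMA 4.1 (ELDER RULE).** *For regular $s>t$,*

$$\#\{p\in E:\ p_x>s,\ p_y<t\}=\kappa_t(P\cap F^s).\tag{3}$$

*Moreover, $\mathrm D_0\mathcal R^f_\delta(P)=\{(f(v),\lambda_G(v)):v\in P\}\cup\Delta$.*

PROOF. A component of $F^t$ meets $P\cap F^s$ exactly when its oldest sample point lies in $F^s$. A point $v\in P\cap F^s$ is the oldest in its component exactly when $\lambda(v)<t$. This proves (3). The same count in $G^t$ shows that the points $(f(v),\lambda_G(v))$ satisfy the defining property of $\mathrm D_0\mathcal R^f_\delta(P)$. □

## 5. SAMPLING A SUPERLEVEL-SET

In Sections 5, 7 and 8, $\mathbb X$ is a Riemannian manifold, $f$ is a $c$-Lipschitz probability density, and $P$ consists of $n$ independent draws from $f$. Let $\mathcal N_r(A)$ be the least number of closed balls of radius $r$ that cover $A$. Let $\mathcal V_r(A)$ be the infimum of the volumes of the balls of radius $r$ centered in $A$. The failure probability in the original theorems is

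$$\theta=\mathcal N_{\delta/8}(F^{c\delta})\,\exp\!\big(-\tfrac34\,n\,c\delta\,\mathcal V_{\delta/8}(F^{c\delta})\big).$$

**LEMMA 5.1.** *With probability at least $1-\theta$, the set $P$ is a $\delta/2$-sample of $F^{c\delta}$.*

PROOF. We may assume that the covering number is finite. Take a minimal cover of $F^{c\delta}$ by balls of radius $\delta/8$, and choose a point $x_i\in F^{c\delta}$ in each ball. On the ball $B_i$ of radius $\delta/8$ centered at $x_i$, we have $f\ge\frac34c\delta$. So $P$ misses $B_i$ with probability at most $\exp(-\frac34nc\delta\,\mathcal V_{\delta/8}(F^{c\delta}))$. By the union bound, $P$ meets every $B_i$ with probability at least $1-\theta$. In that case each point of $F^{c\delta}$ is within $\delta/4+\delta/8$ of $P$. □

## 6. MATCHING THE TWO DIAGRAMS

Put $Q^{\rm NE}_\alpha=(\alpha,+\infty]\times(\alpha,+\infty]$ and $Q^{\rm SE}_\alpha=(\alpha,+\infty]\times[-\infty,\alpha]$.

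**THEOREM 6.1.** *Let $\mathbb X$ be a length space and $f:\mathbb X\to\mathbb R$ a $c$-Lipschitz function with diagram $\mathrm D_0f$. Let $P$ be a finite $\varepsilon$-sample of $F^\alpha$, and let $\delta\ge2\varepsilon$. There is a multi-bijection $\gamma:\mathrm D_0f\to\mathrm D_0\mathcal R^f_\delta(P)$ such that every pair $p$, $q=\gamma(p)$ satisfies:*

*(a) $q_x\le p_x$, and if $p_x>\alpha$ then $q_x\ge p_x-c\varepsilon$;*

*(b) $q_y\le p_y+c\delta/2$, and if $p_y>\alpha$ then $q_y\ge p_y-c\varepsilon$.*

*In particular, $\|p-q\|_\infty\le c\delta/2$ if $p$ or $q$ lies in $Q_\alpha^{\rm NE}$, and $|p_x-q_x|\le c\delta/2$ if $p$ or $q$ lies in $Q_\alpha^{\rm SE}$.*

For $\varepsilon=\delta/4$, the last sentence gives assertions (i)–(iv) of [Chazal et al. 2013, Theorem 8.2], with $c\delta/2$ in place of $c\delta$. The proof rests on two lemmas. The first contains all the geometry.

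**LEMMA 6.2.** *Under the hypotheses of the theorem:*

*(A) for every $x\in F^\alpha$ there is $v\in P$ with $f(v)\ge h(x,v)\ge f(x)-c\varepsilon$;*

*(B) $h_G(u,v)\le h(u,v)+c\delta/2$ for all $u,v\in P$;*

*(C) $h_G(u,v)\ge h(u,v)-c\varepsilon$ for all $u,v\in P$ with $h(u,v)>\alpha$.*

PROOF. If $w$ lies on a path of length $\ell$ from $x$ to $x'$, adding the Lipschitz bounds from the two ends gives $2f(w)\ge f(x)+f(x')-c\ell$. Hence, for points at finite distance,

$$2h(x,x')\ge f(x)+f(x')-c\,\mathrm d_{\mathbb X}(x,x').\tag{4}$$

For (A), apply (4) to $x$ and a sample point $v$ within distance $\varepsilon$, noting that $f(v)\ge f(x)-c\varepsilon$.

For (B), Eq. (4) shows that the ends of any edge of $G^t$ have merge height at least $t-c\delta/2$. By (2), so do the ends of any path in $G^t$.

For (C), let $\alpha<t<h(u,v)$, and take a path from $u$ to $v$ in $F^t$. Consider the closed $\varepsilon$-balls centered in $P$ that meet the path. They form a finite closed cover of a connected set, so a chain of them, with consecutive balls intersecting, leads from the ball at $u$ to the ball at $v$. Their centers lie in $F^{t-c\varepsilon}$, and consecutive centers are within $2\varepsilon\le\delta$. Thus $h_G(u,v)\ge t-c\varepsilon$. Now let $t$ increase to $h(u,v)$. □

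**LEMMA 6.3.** *There is a multi-bijection $\mathrm D_0f\to E$ that preserves ordinates and satisfies (a).*

PROOF. Fix $y\in[-\infty,+\infty)$. List the abscissae of the off-diagonal points of ordinate $y$, with multiplicity, as $a_1\ge a_2\ge\cdots$ for $\mathrm D_0f$ and as $b_1\ge b_2\ge\cdots$ for $E$. This is possible because, by (1), only finitely many exceed any given $s>y$. Extend each finite list by repeating $y$, which uses copies of the diagonal point $(y,y)$, while keeping infinitely many copies in reserve. The multi-bijection is

$$(a_k,y)\longmapsto(b_k,y),$$

and it fixes the remaining diagonal points.

To verify (a), consider for $t'<t$ the quantity

$$L(A)=\kappa_t(A)-\kappa_{t'}(A),$$

where $A\subseteq F^t$ meets finitely many components and $\kappa_{-\infty}=0$. It depends only on the family of components of $F^t$ that meet $A$. *It cannot decrease when this family grows*, since each new component adds one to the first term and at most one to the second.

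Given a regular $s>y$, take regular $t'<y<t<s$. Choose them so close to $y$ that every point of $\mathrm D_0f$ or $E$ with $p_x>s$ and $t'\le p_y<t$ has ordinate $y$. If $y=-\infty$, take instead $t'=-\infty$ and $t$ sufficiently negative. Such choices exist because the counts in (1) and (3) are finite. Subtracting these counts at $t$ and $t'$ gives

$$\#\{k:a_k>s\}=L(F^s),\qquad\#\{k:b_k>s\}=L(P\cap F^s).\tag{5}$$

Suppose that $b_k>a_k$, and choose a regular $s$ between them. Then (5) gives the contradiction

$$k\le L(P\cap F^s)\le L(F^s)<k.$$

Suppose that $a_k>\alpha$ and $b_k<a_k-c\varepsilon$. Choose regular $s,s'$ with $\alpha<s<a_k$ and $b_k<s'<s-c\varepsilon$, and choose $t,t'$ to suit both. By Lemma 6.2(A), every component of $F^t$ that meets $F^s$ also meets $P\cap F^{s'}$. Then (5) gives the contradiction

$$k\le L(F^s)\le L(P\cap F^{s'})<k.\qquad\square$$

PROOF OF THEOREM 6.1. By Lemma 4.1, the rule

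$$(f(v),\lambda(v))\longmapsto(f(v),\lambda_G(v)),\qquad v\in P,$$

extended by the identity on $\Delta$, is a multi-bijection $E\to\mathrm D_0\mathcal R^f_\delta(P)$. It preserves abscissae. It satisfies (b) by Lemma 6.2(B) and (C), because $\lambda(v)$ and $\lambda_G(v)$ are suprema over the same finite set of older points. Let $\gamma$ be the map of Lemma 6.3 followed by this one. Each map moves only one coordinate, so $\gamma$ satisfies (a) and (b).

If $p_x$ or $q_x$ exceeds $\alpha$, then $p_x$ does, and (a) gives $|p_x-q_x|\le c\varepsilon\le c\delta/2$. If $p_y>\alpha$, then (b) gives $|p_y-q_y|\le c\delta/2$. If $q_y>\alpha\ge p_y$, then (b) gives $0<q_y-p_y\le c\delta/2$. This proves the last sentence of the theorem. □

The constant $c\delta/2$ is optimal. Take $f(x)=|x|$ on $[-1,1]$, with $\alpha=-1$ and $\delta<1$, and a fine sample containing $\pm1$ and $\pm\delta/2$. The only off-diagonal point with finite coordinates is $(1,0)$ for $f$ and $(1,\delta/2)$ for the graph.

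## 7. COUNTING THE CLUSTERS

*Definition 7.1.* Let $d_2>d_1\ge0$, and let $\mathrm D_2$ consist of the points of $\mathrm D_0f$ with $p_x-p_y\ge d_2$ and $p_x>d_2$. The diagram is *$(d_1,d_2)$-separated* if all its other points satisfy $p_x\le p_y+d_1$.

This condition is implied by Definition 9.1 of [Chazal et al. 2013].

**THEOREM 7.2.** *In the setting of Section 5, let $\mathrm D_0f$ be $(d_1,d_2)$-separated and let $d_1+c\delta<\tau<d_2-c\delta$. With probability at least $1-\theta$, the number of output clusters equals $|\mathrm D_2|$, the number of peaks of prominence at least $d_2$.*

We first check what the algorithm computes.

**LEMMA 7.3.** *Stop the algorithm once $P\cap F^t$ has been processed. Then every entry is connected in $G^t$. A vertex $v\in P\cap F^t$ has ceased to be a root if and only if $\lambda_G(v)\ge t$ and $f(v)-\lambda_G(v)<\tau$.*

PROOF. Entries merge only along edges, so they are connected. If $v$ ceases to be a root at a level $\ell\ge t$, then $f(v)<\ell+\tau$, and $v$ is connected in $G^\ell$ to an older vertex. So $\lambda_G(v)\ge\ell$, and both conditions hold.

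Conversely, assume both conditions, and suppose that $v$ is still the root of its entry $K$. Some path in $G^{\lambda_G(v)}$ leads from $v$ to an older vertex, and one of its edges leaves $K$. This edge was examined at a level $\ell\ge\lambda_G(v)$. At that moment one of its ends lay in an entry contained in $K$, whose root had value at most $f(v)<\ell+\tau$. The two ends were therefore put in the same entry, a contradiction. □

PROOF OF THEOREM 7.2. By Lemmas 4.1 and 7.3, the output clusters correspond to the points $q$ of $\mathrm D_0\mathcal R^f_\delta(P)$ with $q_x\ge\tau$ and $q_x-q_y\ge\tau$. On the event of Lemma 5.1, apply Theorem 6.1 with $\alpha=c\delta$ and $\varepsilon=\delta/2$. There are three cases for $q=\gamma(p)$.

- If $p\in\mathrm D_2$, then $p_x>d_2>\alpha$. So $q_x>d_2-c\delta/2>\tau$ and $q_x-q_y\ge d_2-c\delta>\tau$.
- If $p\notin\mathrm D_2$ and $p_y>\alpha$, then $q_x-q_y\le d_1+c\delta/2<\tau$.
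- If $p\notin\mathrm D_2$ and $p_y\le\alpha$, then $q_x\le p_x\le d_1+c\delta<\tau$.

Hence $q$ yields a cluster exactly when $p\in\mathrm D_2$. □

## 8. LOCATING THE CLUSTERS

Basins are defined in the setting of [Chazal et al. 2013, §2], which we now adopt. There $f$ is a Morse function with finitely many critical points and distinct critical values, and the gradient flow carries almost every point to a peak.

A peak is *prominent* if its prominence is at least $\tau$. Every other peak $w$ has a *parent*: the higher peak whose component absorbs that of $w$ at the death time of $w$. Starting from $x$, follow the flow to a peak, then pass to parents until a prominent peak $\rho(x)$ is reached. The *basin* of a prominent peak $z$ is $B_\tau(z)=\rho^{-1}(z)$.

Let $\alpha_\tau(z)$ be the largest merge height of $z$ with another prominent peak. It is nonnegative if such a peak exists in the same component of $\mathbb X$. Otherwise the level is never reached, and we set $\alpha_\tau(z)=0$.

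**THEOREM 8.1.** *Under the hypotheses of Theorem 7.2, the following holds with probability at least $1-\theta$. For every prominent peak $z$ there is an output cluster $C$ such that*

$$C\cap F^t=B_\tau(z)\cap P\cap F^t\qquad\text{for all }t>\alpha_\tau(z)+d_1+c\delta.$$

The convention $\alpha_\tau(z)=-\infty$ for a lone peak would make both this statement and the original one false. For the Cauchy density on $\mathbb R$, with probability tending to one, the rightmost sample point is isolated in $G$ and is discarded.

PROOF. We work on the event of Lemma 5.1, with $\alpha=c\delta$ and $\varepsilon=\delta/2$. Almost surely $\rho$ is defined on all of $P$. Put

$$a=\alpha_\tau(z),\qquad S=\{x\in P:f(x)>a+d_1+c\delta\},\qquad A=\{x\in\mathbb X:h(x,z)>a\}.$$

We have $f(z)\ge a+d_2$. If $a=0$, this is part of separation. If $a=h(z,z')$ for a prominent peak $z'\ne z$, then the lower of $z,z'$ has prominence at least $d_2$ and at most $f(z)-a$.

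Thus $z\in A$, and $z$ is the only prominent peak in $A$. By (2), two points with merge height above $a$ lie both in $A$ or both outside it.

*The basin.* Flow lines ascend, and passing from a non-prominent peak to its parent requires a descent of at most $d_1$. Therefore

$$h(x,\rho(x))\ge f(x)-d_1.\tag{6}$$

For $x\in S$ this exceeds $a$, so $x\in B_\tau(z)$ if and only if $x\in A$.

*The clusters.* Let $x\in S$. Stop the algorithm at level $\ell=f(x)-d_1-c\delta/2$, and let $r(x)$ be the root of the entry of $x$. Writing $r=r(x)$, we have $f(r)\ge f(x)$, so $r\in S$.

Consider the three cases in the proof of Theorem 7.2 for the point $(f(r),\lambda_G(r))$. The third is excluded because $f(r)>d_1+c\delta$. The second would give $\lambda_G(r)\ge\ell$ and $f(r)-\lambda_G(r)<\tau$, contrary to Lemma 7.3. So the first case holds, and $r$ is the root of an output cluster, which contains $x$. By Lemmas 7.3 and 6.2(B),

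$$h(x,r)\ge\ell-c\delta/2>a.$$

Hence $x\in A$ if and only if $r(x)\in A$.

*Conclusion.* It remains to show that $A\cap S$ contains exactly one root of an output cluster. That cluster then agrees with $B_\tau(z)$ on $S$.

Lemma 6.2(A) gives $x\in P$ with

$$f(x)\ge h(x,z)\ge a+d_2-c\delta/2>a+d_1+c\delta.$$

So $x\in A\cap S$, and $r(x)$ is such a root. Suppose that there are two, $r$ and $r'$, with $r$ the older. Then $\rho(r)=\rho(r')=z$, so (2) and (6) give $h(r,r')\ge f(r')-d_1>c\delta$. By Lemma 6.2(C),

$$f(r')-\lambda_G(r')\le d_1+c\delta/2<\tau.$$

By Lemma 7.3, $r'$ is not a final root, a contradiction. □

## 9. CONCLUSION

The approximation theorem behind ToMATo follows from the elder rule, three estimates on merge heights, and the monotonicity of a difference of two component counts. The clustering guarantees then follow from the one-sided bounds (a) and (b).

The argument is specific to degree zero, where the sample points themselves index the diagram of the graph. Like the three theorems it reproves, it takes function values and distances to be exact. We have not revisited the perturbation analysis of [Chazal et al. 2013, §11].
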